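\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Closed-loop Pole Placement in Projected Discrete-time Non-symmetric Algebraic Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The low-rank alternating direction implicit (ADI) method for discrete-time non-symmetric algebraic Riccati equations is a projection method. Its free parameters put the closed-loop poles of the projected equation at the negative reciprocals of the shifts. This paper asks where else in the unit disc these parameters can put the poles. The \(k\) shifts of each family are assumed to be distinct, and the data are assumed to be generic. If the constant term has rank one, then for almost every set of poles the problem is equivalent to scaling a Pick-type matrix to prescribed row and column sums, and it has exactly \(\binom{2k}{k}\) complex solutions. If, in addition, an integer that depends only on the poles and the shifts is even, then the number of real solutions is at least a super Catalan number, and hence at least \(\binom{k}{\lfloor k/2\rfloor}\). It follows that almost any \(2k-1\) of the \(2k\) poles can be prescribed with real parameters while the last one is kept stable. For every odd \(k\), there are open sets of equations and poles for which all \(2k\) cannot be prescribed. If the constant term has rank at least two, almost every set of poles can be reached with real parameters by solving linear systems.
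\end{abstract}

\end{frontmatter}

\section{Introduction}
Open-loop Nash equilibria of linear-quadratic difference games on an infinite horizon are computed from a discrete-time non-symmetric algebraic Riccati equation (DTNARE) \cite{abou,jungers}. Small equations of this kind can be solved by matrix pencil methods \cite{jungers}. For large ones, Zulfiqar \cite{source} recently proposed the low-rank alternating direction implicit (ADI) method DTNS-RADI. It applies to the equation
\begin{equation}
AX\hat{A}-EX\hat{E}-AX\hat{B}\big(R+CX\hat{B}\big)^{-1}CX\hat{A}+B\hat{C}=0,\label{dtnare}
\end{equation}
with real coefficients \(E,A\) of size \(n\times n\), \(\hat E,\hat A\) of size \(\hat n\times\hat n\), \(B\) of size \(n\times m\), \(\hat C\) of size \(m\times\hat n\), \(C\) of size \(p\times n\), \(\hat B\) of size \(\hat n\times p\), and \(R\) of size \(p\times p\). Here \(E\), \(\hat E\), and \(R\) are invertible. A solution \(X\) has two closed-loop matrices,
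\[
A_{cl}=A-AX\hat B(R+CX\hat B)^{-1}C,\qquad \hat A_{cl}=\hat A-\hat B(R+CX\hat B)^{-1}CX\hat A,
\]
and it is stabilizing if the spectra of \(E^{-1}A_{cl}\) and \(\hat A_{cl}\hat E^{-1}\) lie in the open unit disc.

With \(k\) pairs of shifts \((\alpha_i,\beta_i)\), DTNS-RADI implicitly solves a projected DTNARE of order \(km\). The shifts fix the trial bases of the projection, while the test bases leave two matrices of parameters free. The main theorem of \cite{source} gives one choice of these parameters, for which the closed-loop poles of the projected equation are the numbers \(-1/\beta_i\) and \(-1/\alpha_i\). The shifts therefore decide both the approximation spaces and the poles. This paper asks whether the two roles can be separated: \emph{with the trial bases fixed, which closed-loop poles can the free parameters produce?}

The question is answered for distinct shifts and generic data. For \(m\geq2\), almost every stable set of poles is reached by real parameters. The case \(m=1\) is the critical one, with \(2k\) parameters for \(2k\) poles. There almost every stable set of poles is reached by exactly \(\binom{2k}{k}\) complex choices of the parameters. If an index computed from the poles and the shifts is even, at least \(\binom{k}{\lfloor k/2\rfloor}\) of these choices are real. An odd index can be made even by moving a single real pole. For odd \(k\), examples with \(p=k\) show that the parity condition cannot be dropped.

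\section{Main Work}
It is well known that the free parameters of an interpolatory reduced model can prescribe its \emph{open-loop} poles, which is a linear problem \cite{astolfi}. Low-rank ADI methods correspond to particular choices of these parameters \cite{wolf,unified}; for symmetric Riccati equations, see also \cite{radi,bertram}. In \cite{anywhere}, the open-loop poles are chosen independently of the shifts, and the projected Riccati equation is solved afterwards. In \cite{shifted}, the spectrum of the projected matrix minus a shift matrix is prescribed, and Riccati ADI is viewed as one instance. The difficulty with arbitrary \emph{closed-loop} poles is that the feedback depends on the parameters through the Riccati equation itself. This problem does not appear to have been considered for \eqref{dtnare}.

The closest precedent is Nevanlinna--Pick interpolation with a degree constraint, in which the spectral zeros of a positive real interpolant can be assigned arbitrarily \cite{georgiou,bgl}. That theory rests on symmetry and positivity, and \eqref{dtnare} has neither. Counting pole assignments by the degree of a projective variety goes back to Brockett and Byrnes \cite{brockett}; Wang \cite{wang} treated decentralized feedback in this way. An odd degree forces a real solution, but with an even degree real pole placement can fail on open sets \cite{eremenko}. The degree \(\binom{2k}{k}\) found below is always even, so a different argument is needed.

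Throughout, \(\alpha_1,\dots,\alpha_k\) are distinct, lie outside the closed unit disc, form a set closed under conjugation, and make \(A+\alpha_jE\) invertible. The same is assumed of \(\beta_1,\dots,\beta_k\) and \(\hat A+\beta_i\hat E\). Let \(V\) have the block columns \((-\alpha_jE-A)^{-1}B\), and let \(\hat W^\top\) have the block rows \(\hat C(-\beta_i\hat E-\hat A)^{-1}\). Up to a change of coordinates, these are the trial bases of \cite{source}. With
\[
S_v=-\diag(\alpha_j)\otimes I_m,\qquad S_w=-\diag(\beta_i)\otimes I_m,\qquad L=\begin{bmatrix}I_m&\cdots&I_m\end{bmatrix},
\]
they satisfy \(AV=EVS_v-BL\) and \(\hat W^\top\hat A=S_w\hat W^\top\hat E-L^\top\hat C\). Test bases \(W\) and \(\hat V\) with \(W^\top EV=I\) and \(\hat W^\top\hat E\hat V=I\) thus give the projected matrices
\[
A_r=S_v-B_rL,\qquad \hat A_r=S_w-L^\top\hat C_r,
\]
where \(B_r=W^\top B\) and \(\hat C_r=\hat C\hat V\). As in \cite{source}, the \(km\times m\) matrix \(B_r\) and the \(m\times km\) matrix \(\hat C_r\) are treated as free parameters. All their values come from test bases if \([EV\ \ B]\) and \([\hat E^\top\hat W\ \ \hat C^\top]\) have full column rank.

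Let \(G(z)=C(zE-A)^{-1}B\) and \(\hat G(z)=\hat C(z\hat E-\hat A)^{-1}\hat B\). The data of \eqref{dtnare} enter the projected equation only through
\[
N=\hat W^\top\hat BR^{-1}CV,\qquad\text{with blocks}\quad N_{ij}=\hat G(-\beta_i)R^{-1}G(-\alpha_j).
\]
Indeed, by the Woodbury identity, the projected DTNARE for the approximation \(X\approx V\tilde X\hat W^\top\) is
\begin{equation}
\tilde X=A_r\tilde X(I+N\tilde X)^{-1}\hat A_r+B_r\hat C_r,\label{proj}
\end{equation}
and its closed-loop matrices are
\[
A_{r,cl}=A_r(I+\tilde XN)^{-1},\qquad \hat A_{r,cl}=(I+N\tilde X)^{-1}\hat A_r.
\]
Two solutions satisfy \(\tilde X-\tilde X'=A_{r,cl}(\tilde X-\tilde X')\hat A'_{r,cl}\), so at most one solution is stabilizing.

A \emph{target} is a pair \((\chi,\hat\chi)\) of real monic polynomials of degree \(km\) that are stable, meaning that their zeros lie in the open unit disc. An \emph{assignment} of the target is a complex pair \((B_r,\hat C_r)\) such that:
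\begin{enumerate}
\item[(A1)] equation \eqref{proj} has a solution for which \(A_{r,cl}\) and \(\hat A_{r,cl}\) have the characteristic polynomials \(\chi\) and \(\hat\chi\);
\item[(A2)] all the matrices \(A_r+\alpha_jI\) and \(\hat A_r+\beta_iI\) are invertible.
\end{enumerate}
Condition (A2) preserves interpolation. Since \((-\alpha_jI-A_r)(e_j\otimes I_m)=B_r\), it gives \(CV(-\alpha_jI-A_r)^{-1}B_r=G(-\alpha_j)\), and likewise for \(\hat G\).

A parameter matrix is called \emph{real} if its blocks at conjugate shifts are conjugate; in particular, its blocks at real shifts are real. An assignment is real if both its matrices are. Passing to the real and imaginary parts of the trial bases then turns \eqref{proj} and its stabilizing solution into real ones. Finally, \emph{almost every} means outside the zero set of a nonzero polynomial, which may depend on the shifts and on \(N\).

\subsection{Pole Placement as Matrix Scaling}
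Let \(m=1\) in this subsection and the next. Define the nodes
\[
\mu_0=\lambda_0=0,\qquad \mu_i=-1/\beta_i,\qquad \lambda_j=-1/\alpha_j\qquad(1\le i,j\le k).
\]
The target of DTNS-RADI is \(\chi_0(z)=\prod_{i=1}^k(z-\mu_i)\), \(\hat\chi_0(z)=\prod_{j=1}^k(z-\lambda_j)\). With the convention \(N_{i0}=N_{0j}=0\), introduce the Pick-type matrices
\[
\Gamma=\left[\frac{1+N_{ij}}{1-\mu_i\lambda_j}\right]_{i,j=0}^k,\qquad
Y=\left[\frac{N_{ij}}{1-\mu_i\lambda_j}\right]_{i,j=1}^k .
\]
The genericity assumption is the following.
\begin{enumerate}
\item[(H)] Every square submatrix of \(\Gamma\) and of \(Y\) is invertible.
\end{enumerate}
For instance, let \(p=1\) and let all the values \(G(-\alpha_j)\) and \(\hat G(-\beta_i)\) be nonzero. Then \(Y\) is a diagonally scaled Cauchy matrix, and each minor of \(\Gamma\) is a polynomial in \(1/R\) whose constant term is a Cauchy determinant. Hence (H) holds for all but finitely many \(R\).

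For a monic polynomial \(q\) of degree \(k\), write \(q^\#(z)=z^kq(1/z)\). Put \(\omega=z\chi_0\) and \(\hat\omega=z\hat\chi_0\). The \emph{marginals} of a target are
\begin{equation}
r_i=\frac{\chi(\mu_i)}{\omega'(\mu_i)}\,\frac{\hat\chi^\#(\mu_i)}{\hat\chi_0^\#(\mu_i)},\qquad
c_j=\frac{\hat\chi(\lambda_j)}{\hat\omega'(\lambda_j)}\,\frac{\chi^\#(\lambda_j)}{\chi_0^\#(\lambda_j)}\qquad(0\le i,j\le k).\label{marg}
\end{equation}
They do not depend on \(N\). A \emph{scaling} for the target is a pair of nonzero vectors \(x,y\in\mathbb C^{k+1}\), each taken up to a scalar factor, such that
\begin{equation}
\diag(y)\,\Gamma\,\diag(x)\ \text{ has row sums }\gamma r_i\text{ and column sums }\gamma c_j\ \text{ for some }\gamma\neq0.\label{scal}
\end{equation}
The free parameters are encoded by
\begin{equation}
x_0=y_0=1,\qquad x_j=(B_r)_j/\alpha_j,\qquad y_i=(\hat C_r)_i/\beta_i\qquad(1\le i,j\le k).\label{xy}
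\end{equation}

\begin{theorem}\label{th:scal}
Let \(m=1\). Then the following statements hold:
\begin{enumerate}
\item For every assignment of a target, the vectors \eqref{xy} form a scaling.
\item If \textup{(H)} holds, then for almost every target, \eqref{xy} is a bijection between the assignments and the scalings, and there are exactly \(\binom{2k}{k}\) of them.
\end{enumerate}
\end{theorem}

All proofs are collected in the Appendix.

Problem \eqref{scal} is Sinkhorn's scaling problem \cite{sinkhorn} with general marginals and without sign restrictions. The same binomial coefficient occurs in the work of Rowland and Wu \cite{rowland} on the algebraic degree of Sinkhorn limits.

The theorem also explains why DTNS-RADI has a closed form. Its target has the marginals \(r=c=(1,0,\dots,0)\). Condition (A2) says that no \(x_j\) or \(y_i\) vanishes (Lemma~\ref{lem:det}), so \eqref{scal} collapses to the linear equations
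\[
(\Gamma x)_i=(\Gamma^\top y)_i=0\qquad(1\le i\le k).
\]
If \(\Gamma\) is invertible, this target therefore has at most one assignment.

\subsection{Real Assignments}
For a target with nonzero marginals, define the \emph{index}
\begin{equation}
\ell=k-\frac12\Big(\sum_{\mu_i\in\mathbb R}\sgn r_i-\sum_{\lambda_j\in\mathbb R}\sgn c_j\Big),\label{index}
\end{equation}
where the sums include the nodes \(\mu_0\) and \(\lambda_0\). It is an integer between \(0\) and \(2k\). At a real node, the second factors in \eqref{marg} are positive. Thus \(\ell\) depends only on how the real poles of the target are ordered among the real nodes.

\begin{theorem}\label{th:real}
Let \(m=1\) and assume \textup{(H)}. For almost every target of even index \(\ell=2h\), the number of real assignments is at least
\begin{equation}
\frac{(2h)!\,(2k-2h)!}{h!\,(k-h)!\,k!}\ \geq\ \binom{k}{\lfloor k/2\rfloor}.\label{bound}
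\end{equation}
\end{theorem}

The left-hand side of \eqref{bound} is a super Catalan number \cite{gessel}. The proof combines two known ideas. Scalings are critical points of a product of powers of linear forms, and Varchenko \cite{varchenko} attached mutually orthogonal vectors to such points. Mukhin and Tarasov \cite{mukhin} bounded numbers of real solutions in Schubert calculus by signatures of Hermitian forms. The Appendix gives a direct argument for the case needed here.

\begin{corollary}\label{cor}
Let \(m=1\) and assume \textup{(H)}.
\begin{enumerate}
\item Almost every target without real poles has a real assignment.
\item For almost every pair of real monic stable polynomials \(\chi_1\) and \(\hat\chi\), of degrees \(k-1\) and \(k\), the target \(\big((z-\theta)\chi_1,\hat\chi\big)\) has a real assignment for all \(\theta\) in some open interval with endpoint \(0\). The same holds with the two components of the target interchanged.
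\end{enumerate}
\end{corollary}

Thus at most one pole has to be given up, and it can be kept as close to the origin as desired. The next theorem shows that this exception is needed for every odd \(k\), and that the bound \(\binom{k}{k/2}\) cannot be raised for any even \(k\).

\begin{theorem}\label{th:sharp}
Let \(m=1\) and let the shifts be real. There is a nonempty open set of pairs, each consisting of a real matrix \(N\) that satisfies \textup{(H)} and a target of index \(k\), on which the number of real assignments is zero if \(k\) is odd and at most \(\binom{k}{k/2}\) if \(k\) is even. Each such \(N\) comes from an equation \eqref{dtnare} with \(p=k\).
\end{theorem}

The freedom in Corollary~\ref{cor} disappears if symmetry is imposed. Call \eqref{dtnare} \emph{symmetric definite} if \(\hat E=E^\top\), \(\hat A=A^\top\), \(\hat B=C^\top\), \(\hat C=B^\top\), and \(R\) is symmetric positive definite. A \emph{symmetric assignment} of \(\chi\) is a real assignment of \((\chi,\chi)\) with \(\hat C_r=B_r^\top\).

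\begin{theorem}\label{th:sym}
Let \(m=1\) and let the shifts \(\alpha_i=\beta_i\) be real.
\begin{enumerate}
\item For a symmetric definite equation satisfying \textup{(H)}, almost every \(\chi\) whose zeros strictly interlace the nodes \(\mu_0,\dots,\mu_k\) has exactly \(2^k\) symmetric assignments.
\item Let \(\chi\) be real, monic, and stable of degree \(k\). If its zeros avoid these nodes and do not interlace them, then there is a symmetric definite equation with \(p=k\), satisfying \textup{(H)}, for which \(\chi\) has no symmetric assignment.
\end{enumerate}
\end{theorem}

\subsection{Algorithm for \(m\geq2\)}
For \(m\ge2\), the two groups of poles can be placed one after the other, in the spirit of Kimura's output feedback design \cite{kimura}. Algorithm~\ref{alg} first places the zeros of \(\hat\chi\) without using the last column of \(B_r\). That column then places the zeros of \(\chi\). The second stage is a single-output pole placement problem, so it is linear in the unknown \(\delta\).

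\begin{algorithm}[!h]
\caption{Closed-loop pole placement for \(m\ge2\)}\label{alg}
\DontPrintSemicolon
\KwIn{The shifts, the matrix \(N\), and a target \((\chi,\hat\chi)\) such that \(\hat\chi\) has distinct nonzero zeros \(1/\zeta_1,\dots,1/\zeta_{km}\).}
\KwOut{The parameters \(B_r\), \(\hat C_r\) and the solution \(\tilde X\) of \eqref{proj}.}
Choose a real \(km\times m\) parameter matrix \(B_0\), and vectors \(\xi_1,\dots,\xi_{km}\in\mathbb C^m\) with last entry zero, such that \(\xi_{l'}=\overline{\xi_l}\) whenever \(\zeta_{l'}=\overline{\zeta_l}\).\;
For each \(l\), compute \(g_l=(\zeta_lI-S_v)^{-1}B_0\xi_l\), \(\eta_l=\xi_l+Lg_l\), and \(f_l=-(I-\zeta_lS_w)^{-1}(L^\top\eta_l+Ng_l)\).\;
With \(Z=[f_1\ \cdots\ f_{km}]\), set \(\hat C_r=[\eta_1/\zeta_1\ \cdots\ \eta_{km}/\zeta_{km}]Z^{-1}\) and \(\tilde X=[g_1\ \cdots\ g_{km}]Z^{-1}\).\;
With \(M=(I+\tilde XN)^{-1}\), find \(\delta\in\mathbb C^{km}\) such that \((S_v-B_0L)M-\delta e_m^\top LM\) has the characteristic polynomial \(\chi\). Set \(B_r=B_0+\delta e_m^\top\).\;
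\end{algorithm}

\begin{theorem}\label{th:multi}
Let \(m\ge2\). There is a polynomial \(\Delta\) in the entries of \(N\), depending only on \(m\) and the shifts and satisfying \(\Delta(0)\ne0\), with the following property. If \(\Delta(N)\neq0\), then for almost every target, Algorithm~\ref{alg} returns a real assignment for almost every choice in Step~1.
\end{theorem}

Since \(\Delta(0)\neq0\), every equation \eqref{dtnare} with \(m\geq 2\) meets the hypothesis after \(R\) is replaced by \(tR\), for all but finitely many real \(t\).

\section{Examples}
Both examples are worked out exactly, with \(m=1\).

\subsection{Example 1}
Let \(k=p=1\) and \(\alpha_1=\beta_1=-2\). Then \(N\) is a scalar, and (H) says that \(N\notin\{0,-\frac14,-1\}\). Take \(\chi=z-\theta\) and \(\hat\chi=z-\hat\theta\), and put \(g=1+N\tilde X\). An assignment must have \(B_r=2-\theta g\) and \(\hat C_r=2-\hat\theta g\), and \eqref{proj} becomes
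\[
(g-1)(1-\theta\hat\theta g)=N(2-\theta g)(2-\hat\theta g).
\]
For \(\theta=\hat\theta=\frac14\), the marginals are \(r=c=(\frac12,\frac7{12})\), so \(\ell=1\). The equation reads
\[
(N+1)g^2-(16N+17)g+64N+16=0.
\]
Its discriminant is \(224N+225\), so there is no real assignment when \(N<-225/224\).

Now move the first pole to \(\theta=-\frac14\). Then \(r=(-\frac12,\frac74)\), \(c=(\frac12,\frac34)\), and \(\ell=2\). The equation reads
\[
(N+1)g^2+15g-64N-16=0,
\]
with discriminant \((16N+10)^2+189>0\). Under (H), none of \(0\) and \(\pm8\) is a root. Hence there are two real assignments for every such \(N\), in agreement with \eqref{bound}.

\subsection{Example 2}
Let \(k\) be arbitrary, let the shifts be real, and assume (H). Let \(\chi\) have one zero in each gap between consecutive nodes \(\mu_i\). Let \(\hat\chi\) have one zero in each gap between consecutive nodes \(\lambda_j\) except the leftmost gap, and one zero between the largest node and \(1\). Then every \(r_i\) is positive, and every \(c_j\) is negative except at the leftmost node \(\lambda_{j_*}\). Hence \(\ell=0\), and for almost every such target all \(\binom{2k}{k}\) assignments are real.

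In this case they can be computed by convex optimization, as in \cite{varchenko95}. On the real affine space \(x_{j_*}=1\), consider
\[
\sum_{i=0}^kr_i\log|(\Gamma x)_i|+\sum_{j\ne j_*}|c_j|\log|x_j| .
\]
Each critical point is a scaling, with \(y_i=r_i/(\Gamma x)_i\). By (H), the \(2k+1\) singular hyperplanes are in general position, so they cut out \(\binom{2k}{k}\) bounded cells. On each of these the function is strictly concave and has one maximizer.

\section{Conclusion}
For distinct shifts and generic data, the closed-loop poles of the projected DTNARE need not be tied to the shifts. Real parameters reach almost every stable set of poles when \(m\ge2\), and they do so up to one real pole when \(m=1\). In the latter case the problem is a matrix scaling problem, which becomes linear at the target of DTNS-RADI. Moving the poles requires no further large linear solves, because only \(N\) is used.

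Some questions remain. For \(m=1\), the targets of odd index are not classified, and it is not decided whether the exceptional pole is needed when \(k\) is even or \(p<k\). Nothing is claimed here about which target gives the most accurate approximation of \(X\).

\section*{Appendix}
The proofs use the pencil
\[
\mathcal M(z)=\begin{bmatrix}I-z\hat A_r&N\\-zB_r\hat C_r&zI-A_r\end{bmatrix}.
\]
The first lemma is the usual link between a Riccati equation and its pencil (cf.\ \cite{jungers}). It holds for all \(m\).

\begin{lemma}\label{lem:pencil}
\textup{(a)} If \(\tilde X\) solves \eqref{proj}, then
\[
\det\mathcal M(z)=\det(I+N\tilde X)\,\det(I-z\hat A_{r,cl})\,\det(zI-A_{r,cl}).
\]
\textup{(b)} Suppose that \(\mathcal M(\zeta_l)\begin{bmatrix}f_l\\g_l\end{bmatrix}=0\) and \(\zeta_l\neq0\) for \(1\le l\le km\). If \(\hat A_r\) and \(Z=[f_1\ \cdots\ f_{km}]\) are invertible, then \(\tilde X=[g_1\ \cdots\ g_{km}]Z^{-1}\) solves \eqref{proj}, and \(\hat A_{r,cl}=Z\diag(1/\zeta_l)Z^{-1}\).
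\end{lemma}

\begin{proof}
(a) Equation \eqref{proj} says that \(\tilde X-B_r\hat C_r=A_r\tilde X\hat A_{r,cl}\). Therefore
\[
\mathcal M(z)\begin{bmatrix}I&0\\\tilde X&I\end{bmatrix}
=\begin{bmatrix}(I+N\tilde X)(I-z\hat A_{r,cl})&N\\-A_r\tilde X(I-z\hat A_{r,cl})&zI-A_r\end{bmatrix}.
\]
Adding \(A_r\tilde X(I+N\tilde X)^{-1}\) times the first block row to the second turns the second into \([\,0\ \ zI-A_{r,cl}\,]\).

(b) Put \(F=Z\diag(1/\zeta_l)Z^{-1}\). The two block rows of the hypothesis read \((I+N\tilde X)F=\hat A_r\) and \(\tilde X-B_r\hat C_r=A_r\tilde XF\). The first shows that \(I+N\tilde X\) is invertible and that \(F=\hat A_{r,cl}\). The second is then \eqref{proj}.
\end{proof}

Until the proof of Theorem~\ref{th:multi}, let \(m=1\). Products and quotients of vectors are taken entrywise, and \(\mathbf 1\) denotes a vector of ones. The row and column sums in \eqref{scal} are given by the bilinear map
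\[
\sigma(x,y)=\big(y\cdot\Gamma x,\ x\cdot\Gamma^\top y\big)\in\mathcal H,\qquad
\mathcal H=\Big\{(r,c)\in\mathbb C^{2k+2}:\ \sum_ir_i=\sum_jc_j\Big\}.
\]
For \((r,c)\in\mathcal H\), put
\begin{equation}
H_{r,c}(z)=\sum_{i=0}^kr_i\frac{z}{z-\mu_i}+\sum_{j=0}^kc_j\frac{\lambda_jz}{1-\lambda_jz},\qquad
\Phi(r,c)=\chi_0\,\hat\chi_0^\#\,H_{r,c}.\label{Phi}
\end{equation}

\begin{lemma}\label{lem:det}
\textup{(a)} \(\Phi\) is a linear isomorphism from \(\mathcal H\) onto the polynomials of degree at most \(2k\). The marginals of a target are \(\Phi^{-1}(\chi\hat\chi^\#)\).

\textup{(b)} With \(x\) and \(y\) as in \eqref{xy}, one has \(\det\mathcal M=\big(\prod_{i=1}^k\alpha_i\beta_i\big)\,\Phi(\sigma(x,y))\).

\textup{(c)} Condition \textup{(A2)} holds if and only if no entry of \(x\) or \(y\) vanishes.
\end{lemma}

\begin{proof}
(a) The residue of \(H_{r,c}(z)/z\) at \(\mu_i\) is \(r_i\). Since \(\sum r_i=\sum c_j\),
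\[
H_{r,c}(1/z)=\sum_jc_j\frac{z}{z-\lambda_j}+\sum_ir_i\frac{\mu_iz}{1-\mu_iz},
\]
so the residue of \(H_{r,c}(1/z)/z\) at \(\lambda_j\) is \(c_j\). Thus \(\Phi\) is injective, and both spaces have dimension \(2k+1\). For \(H_{r,c}=\chi\hat\chi^\#/(\chi_0\hat\chi_0^\#)\), these residues are \eqref{marg}.

(b) Let \(a(z)=(zI-S_v)^{-1}B_r\) and \(\hat a(z)=z\hat C_r(I-zS_w)^{-1}\). Their entries are \(x_j/(1-\lambda_jz)\) and \(y_iz/(z-\mu_i)\) for \(i,j\geq1\). Put \(d=1+La\) and \(\hat d=1+\hat aL^\top\). The formulas for rank-one updates give
\begin{align*}
\det(zI-A_r)&=d\,\det(zI-S_v),&(zI-A_r)^{-1}B_r&=a/d,\\
\det(I-z\hat A_r)&=\hat d\,\det(I-zS_w),& z\hat C_r(I-z\hat A_r)^{-1}&=\hat a/\hat d.
\end{align*}
Taking a Schur complement in \(\mathcal M\) now yields
\[
\det\mathcal M=\det(I-z\hat A_r)\det(zI-A_r)\Big(1+\frac{\hat aNa}{\hat dd}\Big)
=\Big(\prod_i\alpha_i\beta_i\Big)\chi_0\hat\chi_0^\#\,\big(\hat dd+\hat aNa\big).
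\]
The last factor is
\[
\sum_{i,j=0}^k\frac{y_i(1+N_{ij})x_j\,z}{(z-\mu_i)(1-\lambda_jz)}
=\sum_{i,j=0}^ky_i\Gamma_{ij}x_j\Big(\frac{z}{z-\mu_i}+\frac{\lambda_jz}{1-\lambda_jz}\Big)=H_{\sigma(x,y)}(z).
\]

(c) At \(z=-\alpha_j\), the polynomial \(d\,\det(zI-S_v)\) equals \((B_r)_j\prod_{l\ne j}(\alpha_l-\alpha_j)\). The same computation applies to \(\hat A_r\).
\end{proof}

Call \((B_r,\hat C_r)\) \emph{regular} if \(\det\mathcal M\) has \(2k\) distinct zeros and, among the \(2k\) corresponding null vectors, any \(k\) have linearly independent upper halves.

\begin{lemma}\label{lem:reg}
\textup{(a)} Under \textup{(H)}, let \(\mathcal S\subseteq\mathbb C^{2k}\) be a linear subspace of parameters. The irregular parameters in \(\mathcal S\) lie in a proper algebraic subset of \(\mathcal S\).

\textup{(b)} If a target has nonzero marginals, then each of its scalings comes from a unique pair \((B_r,\hat C_r)\) through \eqref{xy}. If this pair is regular, it is an assignment.
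\end{lemma}

\begin{proof}
(a) At \((B_r,\hat C_r)=0\), the pencil is block triangular, and its determinant has the \(2k\) distinct zeros \(\mu_i\) and \(1/\lambda_j\) with \(i,j\geq 1\). The upper halves of the null vectors are the columns of
\[
\big[\,I\ \ \diag(\mu_1,\dots,\mu_k)\,Y\diag(\lambda_1,\dots,\lambda_k)\,\big].
\]
By (H), any \(k\) of them are independent. Simple eigenvalues and their eigenvectors vary continuously, so all parameters near \(0\) are regular. The irregular parameters in \(\mathcal S\) form a constructible set, by Chevalley's theorem. A constructible set that misses a ball is not Zariski dense.

(b) By \eqref{scal}, no entry of \(x\) or \(y\) vanishes. Hence the normalization \eqref{xy} is possible, and (A2) holds. By Lemma~\ref{lem:det}, \(\det\mathcal M\) is a nonzero multiple of \(\chi\hat\chi^\#\). Its coefficient of \(z^{2k}\) is \(\det(-\hat A_r)\), so \(\hat A_r\) is invertible for a regular pair. Lemma~\ref{lem:pencil}(b), applied to the \(k\) zeros of \(\hat\chi^\#\), gives a solution for which \(\hat A_{r,cl}\) has the characteristic polynomial \(\hat\chi\). By Lemma~\ref{lem:pencil}(a), that of \(A_{r,cl}\) is \(\chi\).
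\end{proof}

\begin{lemma}\label{lem:deg}
Let every square submatrix of \(\Gamma\) be invertible. Then \(\sigma\) induces a morphism \(\mathbb P^k\times\mathbb P^k\to\mathbb P(\mathcal H)\) whose fibres have at most \(\binom{2k}{k}\) points. Outside a hypersurface of \(\mathbb P(\mathcal H)\), each fibre has exactly \(\binom{2k}{k}\) points, and the differential is invertible at all of them.
\end{lemma}

\begin{proof}
Suppose that \(\sigma(x,y)=0\) with \(x,y\ne0\). Consider the submatrix of \(\Gamma\) with rows in the support of \(y\) and columns in the support of \(x\). It has both a right and a left null vector, so it does not have full rank. This contradicts the hypothesis.

Thus \(\sigma\) is a linear projection of the Segre variety \(\mathbb P^k\times\mathbb P^k\) to \(\mathbb P(\mathcal H)\cong\mathbb P^{2k}\), from a centre that does not meet the variety. The Segre variety is smooth, of dimension \(2k\) and degree \(\binom{2k}{k}\). Such a projection is a finite surjective morphism of that degree, and over \(\mathbb C\) it is unramified outside a hypersurface \cite{harris}.
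\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scal}]
For an assignment, Lemma~\ref{lem:pencil}(a) shows that \(\det\mathcal M\) is a nonzero multiple of \(\chi\hat\chi^\#\). By Lemma~\ref{lem:det}, this is \eqref{scal}.

For the second statement, choose a hypersurface of \(\mathbb P(\mathcal H)\) that contains the hypersurface of Lemma~\ref{lem:deg}, the hyperplanes \(r_i=0\) and \(c_j=0\), and the image under \(\sigma\) of the irregular parameters. This is possible because that image has dimension less than \(2k\), by Lemma~\ref{lem:reg}(a). Every polynomial of degree \(2k\) with nonzero constant term is proportional to \(\chi\hat\chi^\#\) for some complex monic \(\chi\) and \(\hat\chi\) of degree \(k\). Hence the equation of the hypersurface, evaluated at the marginals, is a nonzero polynomial \(\Xi(\chi,\hat\chi)\). If \(\Xi(\chi,\hat\chi)\ne0\), there are \(\binom{2k}{k}\) scalings by Lemma~\ref{lem:deg}, and each is an assignment by Lemma~\ref{lem:reg}(b).
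\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}]
Fix a target with \(\Xi(\chi,\hat\chi)\neq0\), and put
\[
w=(r,-c),\qquad U=\{(\Gamma x,x):x\in\mathbb C^{k+1}\},\qquad U^\circ=\{(y,-\Gamma^\top y):y\in\mathbb C^{k+1}\}.
\]
The space \(U^\circ\) is the annihilator of \(U\) under the pairing \(\sum_\nu u_\nu v_\nu\) on \(\mathbb C^{2k+2}\). Condition \eqref{scal} says that \(u\cdot v=\gamma w\) for the corresponding \(u\in U\) and \(v\in U^\circ\). The scalings are therefore the lines \(\mathbb Cu\subset U\) such that \(u\) has no zero entry and
\begin{equation}
\sum_\nu w_\nu g_\nu/u_\nu=0\qquad\text{for all }g\in U.\label{crit}
\end{equation}

\emph{Step 1: one subspace for each scaling.} The bilinear form \(\langle f,g\rangle=\sum_\nu w_\nu f_\nu g_\nu\) is nondegenerate, and \(\langle\mathbf1,\mathbf1\rangle=0\). It induces a nondegenerate form on the \(2k\)-dimensional space
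\[
\mathcal W=\{f:\langle f,\mathbf1\rangle=0\}\big/\mathbb C\mathbf1 .
\]
For a scaling \(u\), the vectors \(g/u\) with \(g\in U\) include \(\mathbf 1\), and they are orthogonal to \(\mathbf 1\) by \eqref{crit}. They define a \(k\)-dimensional subspace \(P_u\subset\mathcal W\). Let \(\vartheta_u\in\bigwedge^k\mathcal W\) be the exterior product of a basis of \(P_u\). Equip \(\bigwedge^k\mathcal W\) with the form
\[
\langle f_1\wedge\dots\wedge f_k,\ g_1\wedge\dots\wedge g_k\rangle=\det\big[\langle f_s,g_t\rangle\big].
\]

\emph{Step 2: the vectors \(\vartheta_u\) form an orthogonal basis.} Let \(u\) and \(u'\) be different scalings. Then \(u'/u\) is a nonzero element of \(P_u\). For every \(g\in U\), \eqref{crit} gives
\[
\langle u'/u,\ g/u'\rangle=\sum_\nu w_\nu g_\nu/u_\nu=0.
\]
So the pairing of \(P_u\) with \(P_{u'}\) is singular, and \(\langle\vartheta_u,\vartheta_{u'}\rangle=0\).

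Next, suppose that \(\dot u\in U\) and \(\langle\dot u/u,g/u\rangle=0\) for all \(g\in U\). Then \(v=w/u\) and \(\dot v=-w\cdot\dot u/u^2\) both lie in \(U^\circ\), and \(\dot u\cdot v+u\cdot\dot v=0\). The differential in Lemma~\ref{lem:deg} is injective, so \(\dot u\in\mathbb Cu\). Thus the form is nondegenerate on \(P_u\), and \(\langle\vartheta_u,\vartheta_u\rangle\neq0\). It follows that the \(\vartheta_u\) are linearly independent. Their number is \(\binom{2k}{k}=\dim\bigwedge^k\mathcal W\), so they form a basis.

\emph{Step 3: a signature computed twice.} Let \(\tau\) conjugate all entries of a vector and, within each of its two halves, interchange the entries at conjugate nodes. Since the equation and the target are real, \(\tau U=U\) and \(\tau w=w\). Hence \(\tau\) permutes the scalings, \(\tau P_u=P_{\tau u}\), and the scalings fixed by \(\tau\) are exactly the real assignments. Consider the Hermitian form \([f,g]=\langle f,\tau g\rangle\) and the Hermitian forms it induces on \(\mathcal W\) and \(\bigwedge^k\mathcal W\).

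By Step 2, the Gram matrix of the basis \(\vartheta_u\) is block diagonal. Each real assignment contributes a nonzero \(1\times1\) block. Each pair of scalings interchanged by \(\tau\) contributes a \(2\times2\) block with zero diagonal, whose signature is \(0\). The number of real assignments is therefore at least the absolute value of the signature \(K\) of \(\bigwedge^k\mathcal W\).

On \(\mathbb C^{2k+2}\), a real node contributes \(\sgn w_\nu\) to the signature, and a conjugate pair of nodes contributes \(0\). By \eqref{index}, the total is \(2(k-\ell)\). Passing to \(\mathcal W\) removes one positive and one negative square, so \(\mathcal W\) has \(2k-\ell\) positive and \(\ell\) negative squares. Taking exterior products of an orthogonal basis of \(\mathcal W\) shows that
\[
K=\text{the coefficient of }t^k\text{ in }(1+t)^{2k-\ell}(1-t)^{\ell}.
\]

\emph{Step 4: evaluation.} For \(\ell=2h\), Cauchy's formula on the unit circle and Euler's beta integral give
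\[
|K|=\frac{4^k}{2\pi}\int_0^{2\pi}\cos^{2k-2h}(\varphi/2)\,\sin^{2h}(\varphi/2)\,d\varphi=\frac{(2h)!\,(2k-2h)!}{h!\,(k-h)!\,k!}.
\]
Increasing \(h\) by one multiplies this number by \((2h+1)/(2k-2h-1)\), so it is smallest at \(h=\lfloor k/2\rfloor\). Its value there is \(\binom{2h}{h}\) if \(k=2h\), and \(2\binom{2h}{h}\ge\binom{2h+1}{h}\) if \(k=2h+1\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If there are no real poles, then \(k\) is even, and \(\chi\) and \(\hat\chi\) are positive on \(\mathbb R\). The real monic polynomials \(\omega\) and \(\hat\omega\) have odd degree and simple zeros. Hence both sums in \eqref{index} equal \(1\), and \(\ell=k\) is even.

For the second statement, \(\Xi\big((z-\theta)\chi_1,\hat\chi\big)\) is a nonzero polynomial in \((\theta,\chi_1,\hat\chi)\). For almost every \((\chi_1,\hat\chi)\), it has only finitely many zeros \(\theta\), and all the values \(\chi_1(\mu_i)\) and \(\hat\chi(\lambda_j)\) are nonzero. When \(\theta\) passes through \(0\), the sign of \(r_0\) changes and the other signs in \eqref{index} do not. So \(\ell\) is even on one side of \(0\), and the proof of Theorem~\ref{th:real} applies there. For the other component, use \(c_0\) in place of \(r_0\).
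\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The construction reduces the problem to counting the real factorizations of a polynomial. That count was used by Soprunova and Sottile \cite{soprunova} to show the sharpness of other lower bounds.

Choose real numbers \(s_0<t_0<s_1<\dots<s_k<t_k\), and let \(T=[1/(s_i-t_j)]\). Scale the rows and columns of \(T\) so that row \(0\) and column \(0\) consist of ones. The result is the matrix \(\Gamma\) of a unique real \(N=N_*\). All its minors are nonzero, and its scalings correspond to those of \(T\), with real ones corresponding to real ones. For \((r,c)\in\mathcal H\), write
\[
\sum_i\frac{r_i}{z-s_i}-\sum_j\frac{c_j}{z-t_j}=\frac{\psi_{r,c}(z)}{\prod_i(z-s_i)\prod_j(z-t_j)}.
\]
The map \((r,c)\mapsto\psi_{r,c}\) is an isomorphism onto the polynomials of degree at most \(2k\). If \(r\) and \(c\) are the row and column sums of \(\diag(y)T\diag(x)\), the left-hand side equals
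\[
\Big(\sum_i\frac{y_i}{z-s_i}\Big)\Big(\sum_j\frac{x_j}{z-t_j}\Big).
\]
Thus the scalings of \(T\) are the ordered factorizations of \(\psi_{r,c}\) into two polynomials of degree at most \(k\), up to scalar factors.

Take \(r=c=\mathbf1\), and let \(\phi=\prod_i(z-s_i)/\prod_j(z-t_j)\). By interlacing, \(\phi=1+\sum_j\rho_j/(z-t_j)\) with all \(\rho_j>0\). Therefore
\[
\psi_{\mathbf1,\mathbf1}=\phi'\prod_j(z-t_j)^2=-\sum_j\rho_j\prod_{l\neq j}(z-t_l)^2
\]
has degree \(2k\) and no real zero. On the unit circle,
\[
\operatorname{Re}\frac{z}{z-\mu_i}>\frac12,\qquad\operatorname{Re}\frac{\lambda_jz}{1-\lambda_jz}>-\frac12,
\]
so \(\operatorname{Re}H_{\mathbf1,\mathbf1}>0\) there. By the argument principle, the real polynomial \(\Phi(\mathbf1,\mathbf1)\) has \(k\) zeros inside the circle and none on it. Hence \((\mathbf1,\mathbf1)\) is a real multiple of the marginals of a target, and this target has index \(k\).

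Perturb the target slightly so that \(\psi_{r,c}\) has \(2k\) simple nonreal zeros. There are then \(\binom{2k}{k}\) factorizations. The differential of \(\sigma\) is invertible at each of them, because the two factors are coprime. None of them is real if \(k\) is odd, and \(\binom{k}{k/2}\) are real if \(k\) is even. By the implicit function theorem, all these scalings persist under small changes of \(N\) and of the target, and the nonreal ones remain nonreal. By Lemma~\ref{lem:deg}, no others appear. Theorem~\ref{th:scal}(1) now bounds the number of real assignments. Since (H) holds on a dense open set of real matrices \(N\), the required open set exists.

To realize a given \(N\), take \(E=\hat E=I\), \(R=I_k\), a controllable pair \((A,B)\), and an observable pair \((\hat A,\hat C)\), with \(A\) and \(\hat A\) stable and of order greater than \(k\). Then \(V\) and \(\hat W\) have full column rank. Choose \(C\) and \(\hat B\) so that \(CV=I_k\) and \(\hat W^\top\hat B=N\).
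\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sym}]
Here \(N\) is positive semidefinite and \([1/(1-\mu_i\mu_j)]\) is positive definite. By the Schur product theorem, \(\Gamma\) is positive definite. Moreover \(r=c\), and \(\sum r_i\) is the mean of \(H_{r,c}=|\chi/\chi_0|^2\) over the unit circle, so it is positive. A symmetric assignment has \(y=x\), and summing \eqref{scal} gives \(\gamma>0\). After rescaling \(x\), the scaling equations become
\begin{equation}
x_i(\Gamma x)_i=r_i\qquad(0\le i\le k),\qquad x\in\mathbb R^{k+1}.\label{symscal}
\end{equation}
By \eqref{marg}, all the \(r_i\) are positive if and only if the zeros of \(\chi\) strictly interlace the nodes.

Suppose that all \(r_i>0\). As in \cite{marshall}, a minimization argument applies. The solutions of \eqref{symscal} are the critical points of \(\frac12x^\top\Gamma x-\sum r_i\log|x_i|\). On each open orthant this function is strictly convex, and it tends to \(+\infty\) at the boundary and at infinity. So there are exactly \(2^k\) solutions up to sign. Apply Lemma~\ref{lem:reg}(a) to the subspace \(\hat C_r=B_r^\top\). The image of its irregular parameters in \(\mathbb P(\mathcal H)\) has dimension less than \(k\). Only finitely many monic \(\chi\) make \(\chi\chi^\#\) proportional to a given polynomial. Hence, for almost every \(\chi\), all \(2^k\) solutions give regular parameters, and these are assignments by Lemma~\ref{lem:reg}(b).

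Now suppose that some \(r_i<0\). Condition (H) holds for \(N=\varepsilon\mathbf1\mathbf1^\top\) with small \(\varepsilon\ne0\), and therefore for a dense set of symmetric matrices. For \(t>1\), choose a symmetric \(N_t\) that satisfies (H) and \(\|N_t-tI\|_2\le1\). It is realized as in the preceding proof, with \(R=I_k\) and \(CV=N_t^{1/2}\). Let \(\tilde\Gamma_t\) be the corresponding \(\Gamma\), scaled symmetrically to have unit diagonal. Then \(\tilde\Gamma_t\to I\) as \(t\to\infty\), and this scaling does not affect the solvability of \eqref{symscal}. If there were solutions for arbitrarily large \(t\), they would be bounded, because \(x^\top\tilde\Gamma_tx=\sum r_i\). A limit point would satisfy \(x_i^2=r_i<0\), which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
At first, regard \(N\), \(B_0\), the \(\xi_l\), the \(\zeta_l\), and the coefficients of \(\chi\) as complex variables, subject only to \(e_m^\top\xi_l=0\). Consider the following conditions:
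\begin{enumerate}
\item[(i)] each \(\zeta_l\) is different from \(0\), the \(-\alpha_j\), and the \(-1/\beta_i\), and \(Z\) is invertible;
\item[(ii)] \(\hat A_r\) is invertible;
\item[(iii)] the pair \(\big((S_v-B_0L)M,\ e_m^\top LM\big)\) is observable;
\item[(iv)] the output of the algorithm satisfies (A2).
\end{enumerate}

\emph{Step 1: these conditions suffice.} For every \(\delta\), the matrix \(B_r=B_0+\delta e_m^\top\) satisfies \(B_r\xi_l=B_0\xi_l\). Under (i), one also has \(\zeta_l\hat C_rf_l=\eta_l\). Hence
\begin{equation}
\mathcal M(\zeta_l)\begin{bmatrix}f_l\\g_l\end{bmatrix}
=\begin{bmatrix}(I-\zeta_lS_w)f_l+L^\top\eta_l+Ng_l\\(\zeta_lI-S_v)g_l-B_r(\eta_l-Lg_l)\end{bmatrix}=0.\label{null}
\end{equation}
Under (ii), Lemma~\ref{lem:pencil}(b) shows that \(M\) exists, that \(\tilde X\) solves \eqref{proj} for every \(\delta\), and that \(\hat A_{r,cl}\) has the eigenvalues \(1/\zeta_l\). The matrix in Step~4 of the algorithm is \(A_{r,cl}\). Under (iii), a unique \(\delta\) gives it the characteristic polynomial \(\chi\), and \(\delta\) is a rational function of the variables. So (A1) holds, and (iv) is (A2).

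Each condition is the nonvanishing of a rational function that is defined wherever the earlier conditions hold. Together they define a Zariski open set \(\mathcal O\).

\emph{Step 2: \(\mathcal O\) meets the subspace \(N=0\).} Let \(N=0\). By partial fractions, \(B_0\) can be chosen so that
\[
D(z)=\prod_j(z+\alpha_j)\,\big(I_m+L(zI-S_v)^{-1}B_0\big)
\]
is any given monic matrix polynomial of degree \(k\). Choose it with \(D(z)e_s=z^ke_s-e_{s+1}\) for \(s<m\). The vector \(f_l\) is a nonzero multiple of \((I-\zeta_lS_w)^{-1}L^\top D(\zeta_l)\xi_l\). Suppose that a row vector \(\rho\) annihilates it for all admissible \(\zeta_l\) and \(\xi_l\). Then
\[
q(z)=\prod_i(1+\beta_iz)\,\rho(I-zS_w)^{-1}L^\top
\]
is a row of polynomials of degree less than \(k\), and \(z^kq_s=q_{s+1}\) for \(s<m\). Since \(m\ge2\), this forces \(q=0\), and hence \(\rho=0\). The possible vectors \(f_l\) thus span \(\mathbb C^{km}\), so (i) holds on a nonempty Zariski open part of the subspace.

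Given (i), the first block row of \eqref{null} shows that \(\hat A_r\) has the eigenvalues \(1/\zeta_l\). So (ii) holds, and \(M=I\). Heymann's lemma \cite{heymann} states that if \((S_v,L)\) is observable and \(e_m^\top L\neq0\), then \((S_v-B_0L,e_m^\top L)\) is observable for some \(B_0\). Thus (iii) holds for almost every \(B_0\). Finally, \(A_r=A_{r,cl}\) when \(N=0\), so (iv) follows from (i) whenever all \(\chi(-\alpha_j)\) are nonzero. These nonempty Zariski open subsets of the subspace \(N=0\) have a common point.

\emph{Step 3: real choices.} Choose a polynomial \(\Theta\) in all the variables that vanishes outside \(\mathcal O\) but not at that point. View it as a polynomial in the variables other than \(N\), and let \(\Delta(N)\) be one of its coefficients with \(\Delta(0)\neq0\).

Fix \(N\) with \(\Delta(N)\ne0\). As a polynomial in \((B_0,\xi)\), \(\Theta\) has a coefficient that is a nonzero polynomial in \((\zeta,\chi)\). The product of this coefficient over all permutations of the \(\zeta_l\) is symmetric in the \(\zeta_l\). After multiplication by a power of \(\hat\chi(0)\), it is a nonzero polynomial in the coefficients of \(\chi\) and \(\hat\chi\). Consequently, for almost every target, \(\hat\chi\) has distinct nonzero zeros and \(\Theta\) is a nonzero polynomial in \((B_0,\xi)\).

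The choices allowed in Step~1 of the algorithm form a real vector space whose complexification is the space of all \((B_0,\xi)\). So \(\Theta\neq0\) for almost every allowed choice, and the output is then an assignment. Conjugating all entries, and interchanging the indices of conjugate shifts and of conjugate \(\zeta_l\), leaves the input unchanged. The input determines the output uniquely, so the assignment is real.
\end{proof}

\end{document}
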